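\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FC}{\mathbb{F}[\mathcal{C}]}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cov}{\operatorname{cov}}

\title{A Short Proof that Three Definitions of Fairness Coincide\\
in Product Feature Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier may be called fair because all explanations of its decisions
avoid protected features, because each decision has one such explanation, or
because its output is determined by the unprotected features. Cooper and
Bousdira proved that these requirements coincide when no constraint links
protected to unprotected features.

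We give a shorter proof of the one non-trivial implication. We compute the set
of outcomes that remain possible once some features are fixed, and the result
does not involve the protected features. The same one-line formula identifies
all the explanations of a fair classifier.
\end{abstract}

\section{Introduction}

When a classifier takes decisions about people, we would like a guarantee that
characteristics such as gender or disability play no part in them. Many formal
versions of this guarantee exist~\cite{VR}. One of the most basic, Fairness
Through Unawareness (FTU), asks that the outcome be a function of the
unprotected features~\cite{KLRS,ICSHM}. Another approach examines the reasons
for each decision, in the form of minimal sets of feature-values that force
the outcome~\cite{SCD,INM}.

For independent features the two approaches are closely related. Darwiche and
Hirth~\cite[Theorems 4 and 5]{DH} characterised biased decisions and biased
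boolean classifiers by the occurrence of protected features in sufficient
reasons. Their characterisation of classifiers reflects the classical fact
that a boolean function depends on exactly the variables occurring in its
prime implicants. Ignatiev et al.~\cite{ICSHM} also related FTU to
explanations.

Cooper and Bousdira~\cite{CB} studied the question under constraints, using
the coverage-based explanations of Cooper and Amgoud~\cite{CA}. They showed
that FTU, existential fairness and universal fairness differ in general, but
agree if no constraint links protected to unprotected
features~\cite[Theorem~1]{CB}. Theirs is the only proof of this theorem that
we know of. It splices two instances into a third and transfers the outcome
from one to the other through the spliced instance. We replace this
construction by a direct calculation, which the following example illustrates.

\begin{example}
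Job applicants are described by two protected features, $r$ (registered as
disabled) and $w$ (holds a disabled parking permit), and two unprotected
features, $d$ (has a degree) and $q$ (has a doctorate). The constraints are
$w\rightarrow r$ and $q\rightarrow d$. The feasible instances form a full
table, in which we enter the values of the classifier $\kappa\equiv d$:
\[
\begin{array}{c|ccc}
      & dq=00 & dq=10 & dq=11\\ \hline
rw=00 & 0 & 1 & 1\\
rw=10 & 0 & 1 & 1\\
rw=11 & 0 & 1 & 1
\end{array}
\]
FTU says that the rows are identical. Fixing a protected feature at an
applicant's value only deletes duplicate rows. It therefore rules out no
outcome, and is of no use in an explanation.
\end{example}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:defs} recalls the
three definitions of fairness. Section~\ref{sec:rel} contains the proof, which
relies on no earlier result, followed by two short complements. We compare it
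with the original proof in Section~\ref{sec:disc} and conclude in
Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{CB}. A finite set $\cF$ of features is the
disjoint union of the protected features $\cP$ and the unprotected features
$\cN$. Each feature has a domain, which may be infinite. We write $\FC$ for
the set of complete assignments that satisfy a set $\mathcal C$ of
constraints, and $x_T$ for the restriction of an assignment $x$ to a set $T$
of features. A classifier is any function $\kappa:\FC\to\mathcal K$, where
$\mathcal K$ is a set of classes.

Given $x\in\FC$, the \emph{coverage} of $T\subseteq\cF$ is
\[
\cov_x(T)=\{y\in\FC : y_T=x_T\}.
\]

\begin{definition}[\cite{CA,CB}]
A set $T\subseteq\cF$ is a \emph{weak AXp} (weak abductive explanation) of the
decision $\langle\kappa,x\rangle$ if $\kappa(\cov_x(T))=\{\kappa(x)\}$. It is
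an \emph{AXp} if, in addition, none of its proper subsets is a weak AXp. A
\emph{PI-explanation} is an AXp whose coverage is maximal, under inclusion,
among the coverages of the AXps of this decision.
\end{definition}

To say that \emph{no constraint links $\cP$ to $\cN$} means that each
constraint involves only features of $\cP$ or only features of $\cN$. In that
case
\[
\FC=A\times B,
\]
where $A$ and $B$ are the sets of assignments to $\cP$ and to $\cN$ satisfying
their respective constraints. We assume nothing else about $A$ or $B$.

\section{Fairness of Classifiers}\label{sec:defs}

A set of features is called \emph{fair} if it is contained in $\cN$.

\begin{definition}[\cite{CB}]
A classifier $\kappa$
\begin{itemize}
\item is \emph{universally fair} if, for each $x\in\FC$, every PI-explanation
of $\langle\kappa,x\rangle$ is fair;
\item is \emph{existentially fair} if, for each $x\in\FC$, some PI-explanation
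of $\langle\kappa,x\rangle$ is fair;
\item satisfies \emph{constrained FTU} if $\kappa(x)=\kappa(y)$ whenever
$x,y\in\FC$ agree on $\cN$.
\end{itemize}
\end{definition}

\section{Relationships between the Three Definitions}\label{sec:rel}

\subsection{Equivalence in a product feature space}

\begin{theorem}[Cooper and Bousdira]\label{thm:main}
Suppose that no constraint links $\cP$ to $\cN$. For any classifier $\kappa$,
the following are equivalent:
\begin{enumerate}
\item $\kappa$ is universally fair;
\item $\kappa$ is existentially fair;
\item $\kappa$ satisfies constrained FTU.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$: Since $\cF$ is a finite weak AXp, each decision has a finite
non-empty family of AXps, and hence one of maximal coverage.

$2\Rightarrow3$: An instance that agrees with $x$ on $\cN$ lies in the
coverage of a fair PI-explanation of $\langle\kappa,x\rangle$, so its class is
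$\kappa(x)$.

$3\Rightarrow1$: Fix $x\in\FC=A\times B$ and, by FTU, write
$\kappa(a,b)=h(b)$. Fixing the features of a set $T$ at their values in $x$
cuts $A$ and $B$ down to non-empty subsets $A_{T\cap\cP}$ and $B_{T\cap\cN}$,
so
\begin{equation}\label{eq:key}
\kappa(\cov_x(T))\;=\;\kappa(A_{T\cap\cP}\times B_{T\cap\cN})
\;=\;h(B_{T\cap\cN}).
\end{equation}
Whether $T$ is a weak AXp thus depends only on $T\cap\cN$, so every minimal
one is contained in $\cN$.
\end{proof}

The theorem is now fully proved. The next two subsections are complements.

\subsection{Explanations of a fair classifier}

The function $h$ is itself a classifier, with features $\cN$ and feasible
instances $B$. Equation~\eqref{eq:key} shows that explanations can be computed
from it, after discarding the protected features and their constraints.

\begin{corollary}\label{cor:reduce}
If $\FC=A\times B$ and $\kappa(a,b)=h(b)$, then $\langle\kappa,x\rangle$ and
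$\langle h,x_{\cN}\rangle$ have the same AXps and the same PI-explanations,
for every $x\in\FC$.
\end{corollary}

\begin{proof}
By~\eqref{eq:key}, $T$ is a weak AXp of the first decision iff $T\cap\cN$ is a
weak AXp of the second. Hence the minimal ones coincide. A set $T\subseteq\cN$
has coverage $A\times B_T$ for the first decision and $B_T$ for the second.
As $A\neq\emptyset$, the inclusions between coverages are the same in both.
\end{proof}

\subsection{The role of the product hypothesis}

Our proof, like that of~\cite{CB}, shows that all AXps are fair, whether or
not their coverage is maximal. For this stronger conclusion the product
hypothesis cannot be relaxed.

\begin{proposition}
Let $\mathcal C$ be arbitrary, and let $A$ and $B$ be the projections of $\FC$
on $\cP$ and $\cN$. If every two-class classifier satisfying constrained FTU
has only fair AXps, then $\FC=A\times B$.
\end{proposition}

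\begin{proof}
Let $a\in A$ and choose $x\in\FC$ with $x_{\cP}=a$. For $y\in\FC$, set
$\kappa(y)=1$ if $(a,y_{\cN})\in\FC$, and $\kappa(y)=0$ otherwise. This
classifier satisfies constrained FTU, and $\cP$ is a weak AXp of the decision
$\kappa(x)=1$. So $\cP$ contains an AXp, which is fair and therefore empty.
Thus $\kappa$ is identically $1$, that is, $\{a\}\times B\subseteq\FC$.
\end{proof}

\section{Discussion}\label{sec:disc}

The implications $1\Rightarrow2$ and $2\Rightarrow3$ hold for arbitrary
constraints. We prove them as in~\cite{CB}, adding the reason why a
PI-explanation exists.

The simplification concerns $3\Rightarrow1$. Given a PI-explanation $T$ of
$\langle\kappa,x\rangle$, the proof in~\cite{CB} takes a second instance $y$
agreeing with $x$ on $T\cap\cN$ and builds a third, $z=(x_{\cP},y_{\cN})$. It
then establishes four facts: $z$ agrees with $x$ on $T$, $z$ is feasible,
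$\kappa(y)=\kappa(z)$ and $\kappa(z)=\kappa(x)$. In our proof, the two
auxiliary instances and these four verifications are replaced by
Equation~\eqref{eq:key}. The first equality there is the hypothesis on the
constraints, and the second is FTU. Because the equation gives the possible
outcomes for every set $T$, it also yields Corollary~\ref{cor:reduce}.

The gain is modest, since the original proof is already short and elementary,
and we claim no new principle. Both proofs rest on the product structure and
on minimality, and the instance $z$ is what one obtains by following a single
element through~\eqref{eq:key}. The ingredients are also present elsewhere
in~\cite{CB}: coverages are compared under the same hypothesis in the proof of
Proposition~1, and the function $h$ is implicit in the completion built for
Proposition~4. Our contribution is to combine them into one formula from which
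the implication can be read off.

\section{Conclusion}\label{sec:conc}

In a product feature space, fixing protected features does not change the set
of outcomes available to a classifier satisfying FTU. Such features are
therefore absent from every minimal explanation. This gives the equivalence of
the three definitions of fairness for arbitrary domains, any number of classes
and arbitrary constraints within each of the two groups of features.

\end{document}
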